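\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,algorithmic}
\usepackage[margin=1in]{geometry}
\def\epsilon{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\sc Proof:}}{$\Box$\medskip}

\begin{document}

\title{Finding Overlapping Communities by Counting Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arora, Ge, Sachdeva and Schoenebeck showed that overlapping communities of arbitrary sizes can be recovered in quasi-polynomial time, provided the members of each community have noticeably more ties into it than outsiders do. Their proof and its later variants rest on random sampling.

We give a proof that uses no probability. Put weights on the nodes and rank each node by the weight of its neighborhood. Whenever an outsider ranks as high as a member, adjust the weights of their two neighborhoods. The sum of all weights never rises, while their product over the community grows geometrically. So after a few adjustments the community is exactly the top of the ranking.

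The resulting time bound is better than the original and does not involve the densities of the communities. The same lemma gives one near-linear time algorithm for communities of similar sizes, in place of three earlier algorithms.
\end{abstract}

\section{Introduction}

People belong to several {\em communities} at once, so the communities of a social network cannot in general be found by partitioning it. Arora, Ge, Sachdeva and Schoenebeck~\cite{AGSS} identified a few local assumptions under which they can nevertheless be recovered exactly. The most important is a {\em gap}: members are better connected to their community than outsiders are.

Their main theorem allows communities of all sizes. Its proof draws a random sample from a community and classifies each node by comparing its number of sampled neighbors with a threshold. A Chernoff bound controls the error at one node, and a union bound, restricted to the community and its neighbors, rules out all errors. The algorithm tries every sample and sweeps through a grid of densities to find the threshold. Faster results for communities of similar sizes come from three further algorithms, each with its own analysis.

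\paragraph{This paper.} We describe a community by the mistakes that a simple learning rule makes on it. Lemma~\ref{lem:mistakes} bounds the number of mistakes by comparing an arithmetic mean with a geometric mean, and the main theorem follows by trying all short lists of mistakes. There is no sample, tail inequality, union bound, threshold or density grid. The whole proof is in Section~\ref{sec:any}, and it quotes nothing beyond calculus.

The mistake bound depends on the {\em ratio} of the maximum degree to the size of the community. For this reason it also serves for communities of similar sizes.

\subsection{Assumptions and Results}
\label{sec:assumptions}

We recall the model of~\cite{AGSS}; theorem numbers refer to the arXiv version. The network is a graph $G$ on a set $V$ of $n$ nodes. Communities have at most $k$ nodes, where $2\le k\le n$, and no node lies in more than $d$ of them. The parameters $\alpha,\gamma,\delta,\epsilon$ lie in $(0,1]$.

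\medskip
\noindent{\bf Assumption 1)} {\em Affinities.} Edges appear independently. Members $u,v$ of a community have affinities $p_u,p_v$ for it, and are adjacent with probability at least $p_up_v$.

\smallskip
\noindent{\bf Assumption 2)} {\em Gap.} Each community $C$ has a density $\alpha_C\ge\epsilon$. In expectation, a member is adjacent to at least an $\alpha_C$ fraction of $C$, and an outsider to at most an $\alpha_C-\epsilon$ fraction.

\smallskip
\noindent{\bf Assumption 3)} {\em Communities explain many ties.} At least a $\gamma$ fraction of the edges at any node lead to nodes that share a community with it.
\medskip

Let $\Gamma(x)$ consist of $x$ and its neighbors. Assumption 3 is used only through its consequence
\begin{equation}\label{eq:degree}
|\Gamma(x)|\le 1+d(k-1)/\gamma\le kd/\gamma .
\end{equation}
An {\em $(a,b)$-set} is a set in which every member is adjacent to at least an $a$ fraction of the set, and every outsider to at most a $b$ fraction. As in~\cite{AGSS}, recovering the communities means producing a list that contains all of them, each entry of which has been checked to have a gap.

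\medskip
\noindent{\bf Informal Theorem 1} (Corollary~\ref{cor:any}) {\em Communities of arbitrary sizes can be recovered deterministically in time $O(n^{29\epsilon^{-2}\ln(kd/\gamma)+2})$.}
\medskip

This gives the main theorem of~\cite{AGSS} (Theorem 5 there), with a different algorithm. The exponent in that theorem is $100\log(kd/\gamma)/(\alpha_{\min}\epsilon^2)+3$, where $\alpha_{\min}\le1$ is a lower bound on the densities.

\medskip
\noindent{\bf Informal Theorem 2} (Corollary~\ref{cor:similar}) {\em For fixed $\alpha,\gamma,\delta,\epsilon$, communities with sizes in $[\delta k,k]$ and affinities at least $\sqrt\alpha$ can be recovered by a randomized algorithm in time $O(nk\,d^{O(\log d)})$.}
\medskip

This covers Theorems 1, 3 and 4 of~\cite{AGSS}, on cliques, equal affinities and unequal affinities. In the last case it removes a factor $k^{2\log(10/\epsilon)/\alpha}$ from the running time. We do not treat their Theorems 6--8, which concern other sets of assumptions.

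\paragraph{Paper Organization.} Section~\ref{sec:any} proves the main theorem. Section~\ref{sec:similar} applies the same lemma to communities of similar sizes, and Section~\ref{sec:weaken} notes which hypotheses can be weakened.

\subsection{Related Work}

Sets with a gap were introduced by Mishra et al.~\cite{MSST} as $(\alpha,\beta)$-clusters. Independently of~\cite{AGSS}, Balcan et al.~\cite[Theorem 13]{BBBCT} gave the sampling argument for a closely related notion. Theirs is the shortest version we know. It takes the union bound over all nodes, and so has $\log n$ in the exponent in place of $\log(kd/\gamma)$. They also give a local near-linear time algorithm for densities above $1/2$ in their model. Rubinstein~\cite{Rub} observed that the quasi-polynomial algorithm needs only the gap, and showed that quasi-polynomial time is necessary for finding such sets under the Exponential Time Hypothesis.

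Our technique comes from online learning; see~\cite{AHK} for a survey. Multiplicative updates on mistakes go back to Littlestone's Winnow~\cite{Lit}. The particular update we use, and its analysis by $\ln(1+a)\ge a-a^2$, appear in Cesa-Bianchi, Mansour and Stoltz~\cite{CMS}. Hardt and Rothblum~\cite{HR} use multiplicative updates to learn a hidden data set from wrongly answered counting queries. Encoding a concept by a learner's mistakes is a standard form of sample compression~\cite{FW}.

What we add is the application to misranked pairs of nodes, together with the observation that each update draws weight from only one neighborhood. This observation removes the usual $\ln n$ from the mistake bound. In Section~\ref{sec:similar}, the random starting node and the final cleanup step are taken from~\cite{AGSS,BBBCT}.

\section{When Communities have Arbitrary Sizes}
\label{sec:any}

Fix $0<\eta\le1/2$, and let $\Delta\ge2$ be an upper bound on every $|\Gamma(x)|$.

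\begin{definition}
A nonempty set $C\subseteq V$ is {\em separated} if
\[
|\Gamma(u)\cap C|-|\Gamma(v)\cap C|\ \ge\ 2\eta|C|\qquad\text{for all } u\in C,\ v\notin C .
\]
To {\em test} a set means to output it if it is separated.
\end{definition}

\begin{theorem}\label{thm:any}
The algorithm {\sc Replay-Mistakes} lists all separated sets in time $O(n^{4\eta^{-2}\ln\Delta+2})$.
\end{theorem}

\subsection{Learning One Community from Mistakes}

Give each node $x$ a weight $w(x)$, initially $1$, and write $w(S)=\sum_{x\in S}w(x)$. The {\em score} of a node $u$ is $w(\Gamma(u))$. To {\em update on the pair $(u,v)$} is to set
\[
w(x)\leftarrow w(x)\,\bigl(1+\eta z(x)\bigr)\quad\text{for all }x,\qquad\text{where } z=\mathbf 1_{\Gamma(u)}-\mathbf 1_{\Gamma(v)} .
\]
The weights stay positive. The pair $(u,v)$ is a {\em mistake} for $C$ if $u\in C$, $v\notin C$, and the current score of $u$ is at most that of $v$.

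\begin{lemma}\label{lem:mistakes}
Let $C$ be separated. Starting from $w\equiv1$, make $t\ge1$ updates, each on a pair that is a mistake for $C$ at that moment. Then
\[
t\le\frac{2}{\eta^2}\ln\frac{\Delta}{\eta^2|C|}.
\]
\end{lemma}

\begin{proof}
{\em The sum.} An update on a mistake changes $w(V)$ by $\eta\,(w(\Gamma(u))-w(\Gamma(v)))\le0$, so $w(V)\le n$ at the end. Each update lowers at most $\Delta$ weights, so all but $t\Delta$ nodes still have weight at least $1$. Thus $w(V\setminus C)\ge n-|C|-t\Delta$, and $w(C)\le|C|+t\Delta$.

{\em The product.} Separation says that $\sum_{x\in C}z(x)\ge2\eta|C|$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, each update raises $\sum_{x\in C}\ln w(x)$ by at least $2\eta^2|C|-\eta^2|C|=\eta^2|C|$.

The geometric mean of the final weights on $C$ is at most their arithmetic mean, so
\[
e^{\eta^2t}\le 1+t\Delta/|C| .
\]
Finally, $e^y-1=2e^{y/2}\sinh(y/2)\ge ye^{y/2}$ for $y\ge0$. Taking $y=\eta^2t$ gives $e^{\eta^2t/2}\le\Delta/(\eta^2|C|)$.
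\end{proof}

\subsection{Finding All Communities in Quasi-polynomial Time}

Recognizing a mistake requires knowing $C$, but performing an update does not. The algorithm therefore tries every short list of pairs.

\medskip
\noindent{\sc Replay-Mistakes}
\begin{algorithmic}[1]
\STATE Let $T=\lfloor2\eta^{-2}\ln\Delta\rfloor$. Test every set of at most $T$ nodes.
\FORALL{sequences of at most $T$ pairs of nodes}
\STATE Starting from $w\equiv1$, update on these pairs in order.
\STATE Sort the nodes by decreasing score and test every prefix.
\ENDFOR
\end{algorithmic}
\medskip

\begin{proof}(Theorem~\ref{thm:any})
Let $C$ be separated. If $|C|\le T$, step 1 finds it. Otherwise $\eta^2|C|>2\ln 2>1$. Start from $w\equiv1$ and update on mistakes for $C$ until none is left. By Lemma~\ref{lem:mistakes} this takes at most $T$ updates, so the algorithm tries this sequence. At its end every member outscores every outsider, so $C$ is a prefix.

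There are $O(n^{2T})$ small sets and sequences. Visit the sequences depth first, so that each needs one new update. Test the prefixes by adding one node at a time and maintaining every node's number of neighbors in the prefix. Each set or sequence then costs $O(n^2)$.
\end{proof}

\begin{corollary}[Main theorem of~\cite{AGSS}]\label{cor:any}
Suppose Assumption 3 holds and each community $C$ is an $(\alpha_C-\epsilon/8,\ \alpha_C-7\epsilon/8)$-set. Then all communities can be recovered in time $O(n^{29\epsilon^{-2}\ln(kd/\gamma)+2})$.
\end{corollary}

\begin{proof}
Each community is separated with $\eta=3\epsilon/8$, and by~\eqref{eq:degree} we may take $\Delta=kd/\gamma$. Apply Theorem~\ref{thm:any}, noting that $4\eta^{-2}<29\epsilon^{-2}$.\footnote{We count arithmetic operations. To work with integers, take $\eta=1/L$ with $L=\lceil3/\epsilon\rceil\le4/\epsilon$, and multiply weights by $L+z(x)$. All numbers then have $O(T\log L+\log n)$ bits and the constant $29$ becomes $64$, so the bit complexity is also within the bound of~\cite{AGSS}.}
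\end{proof}

\section{When Communities have Comparable Sizes}
\label{sec:similar}

If $\Delta/|C|$ and $1/\eta$ are bounded, Lemma~\ref{lem:mistakes} allows only a bounded number of mistakes, and we can afford to guess them at random. To know where to guess, we use one more property of communities: any two members have many common neighbors.

\begin{theorem}\label{thm:similar}
Let $\rho\ge2$, and suppose $|\Gamma(x)|\le\rho k$ for all $x$. Let $C$ be a separated set of at most $k$ nodes such that
\begin{equation}\label{eq:common}
|\Gamma(u)\cap\Gamma(u')\cap C|\ge k/\rho\qquad\text{for all }u,u'\in C .
\end{equation}
Then independent trials of {\sc Guess-Mistakes} output $C$ with probability at least $2/3$ within total time $nk\cdot\exp(O(\eta^{-2}\ln^2(\rho/\eta)))$.
\end{theorem}

\noindent{\sc Guess-Mistakes} (one trial)
\begin{algorithmic}[1]
\STATE Let $T=\lfloor4\eta^{-2}\ln(\rho/\eta)\rfloor$. If $k=n$, test $V$.
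\STATE Choose $s\in V$, $m,r\in\{1,\dots,k\}$ and $t\in\{0,\dots,T\}$ uniformly and independently.
\STATE Let $W=\{x:|\Gamma(x)\cap\Gamma(s)|\ge k/\rho\}$. Stop if $|W|<m$.
\STATE Starting from $w\equiv1$, update on $t$ independent uniform pairs from $W\times W$.
\STATE Let $X$ be the $m$ nodes of $W$ with the highest scores, breaking ties in a fixed order.
\STATE Let $Y=\{x\in V:|\Gamma(x)\cap X|\ge r\}$. If $|Y|\le k$, test $Y$.
\end{algorithmic}
\medskip

\begin{proof}
By step 1 we may assume $C\ne V$. Condition~\eqref{eq:common} gives $|C|\ge k/\rho$, so Lemma~\ref{lem:mistakes} allows at most $T$ mistakes. Also $\sum_x|\Gamma(x)\cap\Gamma(s)|\le\rho^2k^2$, so $|W|\le\rho^3k$.

{\em The start.} With probability at least $\frac{k}{\rho n}\cdot\frac{\eta}{2\rho}$ we have $s\in C$ and $(1-\eta/2)|C|\le m\le|C|$. Fix such $s$ and $m$. By~\eqref{eq:common}, $C\subseteq W$.

{\em The updates.} Call a weight vector {\em good} if the set $X$ it defines has $|X\setminus C|\le\eta|C|/4$. If the current vector is not good, then $|C\setminus X|\ge|X\setminus C|>\eta|C|/4$. Every pair in $(C\setminus X)\times(X\setminus C)$ is a mistake, so the next pair is a mistake with probability at least $q=(\eta/(4\rho^4))^2$.

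Imagine making $T$ random updates and choosing $t$ afterwards. With probability at least $q^T$, every update made from a vector that is not good is on a mistake. In that event one of the $T+1$ vectors is good, since otherwise we would have made $T$ mistakes and could make another. So the vector at time $t$ is good with probability at least $q^T/(T+1)$.

{\em The cleanup.} For a good vector, $|X\triangle C|=2|X\setminus C|+|C|-m\le\eta|C|$. Hence for all $u\in C$ and $v\notin C$,
\[
|\Gamma(u)\cap X|-|\Gamma(v)\cap X|\ \ge\ 2\eta|C|-|X\triangle C|\ \ge\ \eta k/\rho .
\]
So $Y=C$ for at least an $\eta/\rho$ fraction of the values of $r$.

Multiplying these bounds, a trial outputs $C$ with probability at least $p=(k/n)(\rho/\eta)^{-O(T)}$. Thus $\lceil2/p\rceil$ trials all fail with probability at most $e^{-2}<1/3$. A trial scans only the adjacency lists of nodes in $\Gamma(s)$, in $W$, and in a tested set of size at most $k$. If arrays are initialized once and only the touched entries are reset, it costs $O(T\rho^4k^2)$. The total is $nk(\rho/\eta)^{O(T)}$.
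\end{proof}

It remains to check the hypotheses in the random model. We use Hoeffding's inequality~\cite{Hoe}: a sum of at most $N$ independent $\{0,1\}$-valued variables exceeds its mean by $a$ or more with probability at most $e^{-2a^2/N}$, and the same holds for falling short by $a$ or more.

\begin{corollary}\label{cor:similar}
Suppose Assumptions 1--3 hold with $\alpha_C=\alpha$, all affinities are at least $\sqrt\alpha$, and all community sizes lie in $[\delta k,k]$. There is an algorithm with running time
\[
nk\cdot\exp\Bigl(O\Bigl(\epsilon^{-2}\ln^2\frac{2d}{\alpha\gamma\delta\epsilon}\Bigr)\Bigr)
\]
that outputs any given community with probability at least $2/3$, except on a set of graphs of probability at most $n^2e^{-\alpha^2\epsilon^2\delta k/32}$. For $k\gg\log n$ this is $\exp(-\Omega(\alpha^2\epsilon^2\delta k))$. A clique in which no outsider is adjacent to more than a $1-\epsilon$ fraction of the members needs no exceptional set and no lower bound on $k$.
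\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:similar} with $\eta=3\epsilon/8$ and $\rho=4d/(\alpha^2\gamma\delta)$. The degree bound follows from~\eqref{eq:degree}. A community that is a clique as described is separated and satisfies~\eqref{eq:common}.

For a general community $C$ we may assume $|C|\ge4$, since otherwise the stated probability bound exceeds $1$. The set $C$ is separated unless some count $|\Gamma(x)\cap C|$ deviates from its mean by $\epsilon|C|/8$, downward for a member or upward for an outsider. For each $x$ this has probability at most $e^{-\epsilon^2|C|/32}$.

Two distinct members have on average at least $\alpha^2(|C|-2)\ge\alpha^2|C|/2$ common neighbors among the other members, and the contributions of these other members are independent. So they have at least $\alpha^2|C|/4\ge k/\rho$, except with probability $e^{-\alpha^4|C|/8}$. The case $u=u'$ of~\eqref{eq:common} follows from the case $u\ne u'$. Now add up these at most $n^2$ failure probabilities, using $\epsilon\le\alpha\le1$.
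\end{proof}

\section{Weakening the Assumptions}
\label{sec:weaken}

\begin{remark}
In Theorem~\ref{thm:any}, only the members of $C$ need small degree. Delete all nodes with $|\Gamma(x)|>\Delta$. The set $C$ stays separated, so we may run the algorithm on the remaining graph and carry out the tests in $G$.
\end{remark}

\begin{remark}
Section~\ref{sec:any} does not use Assumption 1. Section~\ref{sec:similar} uses it only to obtain separation and~\eqref{eq:common}. Any model with these two properties and the degree bound is covered, whatever the dependence among its edges.
\end{remark}

\section{Conclusion}

A separated set $C\ne V$ is a prefix of a ranking specified by $O(\eta^{-2}\ln(\Delta/(\eta^2|C|)))$ pairs of nodes. Enumerating the pairs recovers communities of all sizes, and guessing them recovers communities of similar sizes in near-linear time. The lower bound of~\cite{Rub} indicates that the search cannot be avoided in general. It would be interesting to find natural network models in which mistakes can be recognized without knowing the community.

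\end{document}
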